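# Sketching Erases the Regularizer in Subspace Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketched subspace clustering (Sketch-SC) represents each of $N$ data vectors over $n\ll N$ random mixtures of the data, and groups the resulting codes by nearest neighbors. Its sparse version is meant to imitate sparse subspace clustering (SSC), and its quadratic version to imitate least-squares regression (LSR). The present paper shows that both imitate LSR. For Gaussian sketches and a broad class of separable convex regularizers, all lengths and angles of the codes are determined by batch LSR codes through scalar equations. The result is non-asymptotic, holds for arbitrary data matrices, and includes basis pursuit. For well-conditioned instances it needs only $\mathcal O(\log N)$ effective atoms, whatever the rank $\rho$ of the data. Two consequences follow. For a family of equiangular $d$-dimensional subspaces, exact clustering has a sharp threshold at order $\sqrt{d\rho}$ effective atoms, regardless of the angle and the regularizer. There are also data that batch SSC clusters exactly, yet on which sparse Sketch-SC gives every point a wrong nearest neighbor, even when $n\gg N$.

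## I. Introduction

Large collections of images, trajectories and measurements often lie near a union of low-dimensional subspaces. Subspace clustering (SC) seeks the subspace behind each datum without using labels. Popular solvers express every datum in terms of the others, and differ mainly in their regularizer: the $\ell_1$-norm for SSC [2], the Frobenius norm for LSR [3], and the nuclear norm for low-rank representation (LRR) [4]. All involve $N^2$ unknowns.

Traganitis and Giannakis [1] reduced this number to $nN$. They replaced the dictionary $\mathbf X$ by $\mathbf{XR}$, with $\mathbf R$ an $N\times n$ random matrix, and clustered a nearest-neighbor graph of the codes. Two questions decide when this works. What geometry do the sketched codes have? How small can $n$ be? The distance guarantee stated in [1] asks for $n$ above the rank of $\mathbf X$, whereas the experiments there succeed far below it.

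The goal of this paper is to answer both questions.

- Theorem 1 determines the Gram matrix of the sketched codes. The regularizer selects a ridge level and a scalar nonlinearity for each datum. Given these, the angles between sketched codes depend only on batch LSR.
- Theorem 2 gives a sharp clustering threshold far below the rank.
- Theorem 3 shows that sparse Sketch-SC does not inherit the guarantees of SSC, even with far more atoms than data.

Section II states the problem and reviews earlier work. Section III introduces the equivalent least-squares model, and Section IV gives the main theorem. Section V solves two test cases analytically, and Section VI concludes. All proofs are in Appendix A.

**Notation:** Vectors and matrices are boldface. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\cos(\cdot,\cdot)$ is the normalized Euclidean or Frobenius inner product. The compact SVD of the $D\times N$ data matrix is $\mathbf X=\mathbf{U\Sigma V}^\top$, and its rank is $\rho$. The scalar $\xi$ is $\mathcal N(0,1)$, and a *standard* vector or matrix has i.i.d. $\mathcal N(0,1)$ entries. The proximal map is $\mathrm{prox}_g(t):=\arg\min_a\{g(a)+\frac12(a-t)^2\}$. Positive absolute constants $C,c$ may change from line to line.

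## II. Preliminaries

### A. Sketch-SC problem statement

Let $\mathbf X$ have $N\ge2$ nonzero columns $\mathbf x_i$. Unless stated otherwise, $\mathbf R$ has i.i.d. $\mathcal N(0,1/n)$ entries. A *sketched code* of $\mathbf x_i$ is any

$$\mathbf a_i\in\arg\min_{\mathbf a\in\mathbb R^n}\ \sum_{l=1}^n\phi(a_l)+\frac\lambda2\|\mathbf x_i-\mathbf{XRa}\|^2. \tag{1}$$

Here $\lambda\in(0,\infty]$. The value $\lambda=\infty$ means that the penalty is minimized among least-squares solutions.

Throughout, $\phi:\mathbb R\to[0,\infty)$ is even and convex, with $\phi(0)=0$ and $\phi(2t)\le4\phi(t)$. The choices $|t|$ and $t^2/2$ give Sketch-SSC and Sketch-LSR. The elastic net, the Huber penalty, and $|t|^p$ with $1\le p\le2$ also qualify. Clusters are obtained by spectral clustering of the graph that links each code to its $q$ nearest neighbors.

The batch LSR solution at ridge level $\mu$ is

$$\mathbf Z_\mu:=\mathbf X^\top(\mathbf{XX}^\top+\mu\mathbf I)^{-1}\mathbf X,\qquad \mathbf Z_0:=\mathbf{VV}^\top. \tag{2}$$

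Its $i$th column is the LSR code of $\mathbf x_i$. The limit $\mathbf Z_0$ is the shape interaction matrix of [5].

### B. Prior work

Guarantees for SC after random projection [6], [7] concern the ambient dimension $D$, so every atom still belongs to one subspace. In (1), every atom mixes all subspaces.

For this setting, [1] bounds representation errors. It also states that distances between batch codes are nearly preserved when $n$ is of order $\rho\log\rho$ [1, Prop. 3]. That argument treats $\mathbf V^\top$ as an isometry, which it is only on the row space of $\mathbf X$. Sparse codes generally lie outside that space, and Theorem 3 shows that the conclusion can fail for them.

For the quadratic penalty, sketching is known to act as additional ridge regularization [8], and dimension-free formulas for ridge regression appear in [9], [10]. These works use resolvents, which are unavailable for the $\ell_1$-norm.

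A single Lasso solution can be described by message passing [11] or Gaussian comparison [12]–[14]. Clustering, however, depends on *pairs* of solutions that share one random matrix. The closest results are the joint characterizations of Celentano and Montanari [15] and Koriyama *et al.* [16]. The latter also finds a correlation as the fixed point of a scalar map. Both treat designs with i.i.d. rows whose number is proportional to the number of columns. Here the row covariance $\mathbf{XX}^\top$ is arbitrary, $n/\rho$ is unrestricted, and the $\ell_1$ bounds depend only polylogarithmically on the overcompleteness of the dictionary.

The proof borrows three ideas:

- adaptive conditioning of a Gaussian matrix [17];
- uniform concentration over the coefficients of an iteration [18];
- Gaussian comparison applied after conditioning [15], [19].

The step that avoids strong convexity is to show that every near-minimizer is almost fixed by one explicit map.

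## III. An Equivalent Least-Squares Model

### A. One datum

**Definition 1.** For $\mu,\kappa\ge0$ and $\tau>0$, let $\mathbf z$ be the $i$th column of $\mathbf Z_\mu$, and set

$$k:=\operatorname{tr}\mathbf Z_\mu,\qquad \eta(t):=\mathrm{prox}_{\kappa\phi}(\tau t).$$

The triple $(\mu,\kappa,\tau)$ is a *profile* of $\mathbf x_i$, with *effective size* $k$, if

$$\mu\kappa k=\frac n\lambda,\qquad n\,\mathbb E[\xi\eta(\xi)]=\tau k,\qquad n\big(\mathbb E[\xi\eta(\xi)]\big)^2=\|\mathbf z\|^2+\operatorname{tr}(\mathbf Z_\mu^2)\,\mathbb E\eta(\xi)^2. \tag{3}$$

Associate with a profile the numbers

$$r^2:=\frac{n\mathbb E\eta(\xi)^2}{\tau^2k},\quad b:=\frac{n\|\mathbf z\|^2}{\tau^2k^2},\quad \chi:=\frac{\operatorname{tr}\mathbf Z_\mu^2}{k},\quad \omega:=\frac{\mathbf z^\top\mathbf Z_\mu\mathbf z}{\|\mathbf z\|^2}.$$

The function $\eta$ is odd and $0\le\eta'\le\tau$. Hence $k\le\min(n,\rho)$ and $r\le1$. The last equation of (3) reads

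$$b+r^2\chi=1. \tag{4}$$

The *condition number* of the profile is

$$L:=\max\big\{2,\ \log(en/k),\ r^{-2},\ b^{-1},\ (1-\chi+\omega)^{-1}\big\}.$$

The last entry is large only if almost all of $k$ comes from singular values far above $\sqrt\mu$, while $\mathbf z$ is carried by those far below. It equals one for $\mu=0$. It is at most one when $\mathbf Z_\mu^2$ and $\mathbf Z_\mu^3$ have constant diagonals, since then $\omega=\operatorname{tr}\mathbf Z_\mu^3/\operatorname{tr}\mathbf Z_\mu^2\ge\chi$.

**Proposition 1.** *For Sketch-SSC, every datum has a profile for every $\lambda<\infty$. If $n>\rho$, it also has one for $\lambda=\infty$, with $\mu=0$. In both cases $\eta/\tau$ is soft thresholding at the level $\theta$ given by $\Pr\{|\xi|>\theta\}=k/n$, and*

$$L\le C\Big(\log\frac{en}k+\frac n{n-k}+\frac1{1-\chi+\omega}\Big).$$

For Sketch-SSC, then, $k$ is the expected number of nonzeros among $n$ independent copies of $\eta(\xi)$. It is also the number of degrees of freedom of the matching LSR problem.

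Two other cases follow by substitution in (3). For Sketch-LSR with $\lambda<\infty$, the function $\eta$ is linear and $\mu(1-k/n)=1/\lambda$, which is the implicit ridge level of [8]. For $\lambda=\infty$ and $n<\rho$, every penalty has a profile with $\kappa=0$ and $k=n$.

### B. Two data

Fix a profile of each datum, and index its quantities by $i$. Thus $\mathbf z_i$ is the $i$th column of $\mathbf Z_{\mu_i}$. For jointly Gaussian $\xi,\tilde\xi\sim\mathcal N(0,1)$ with correlation $t$, define

$$Q_{ij}(t):=\frac{\mathbb E[\eta_i(\xi)\eta_j(\tilde\xi)]}{\sqrt{\mathbb E\eta_i(\xi)^2\,\mathbb E\eta_j(\xi)^2}},$$

$$\Theta_{ij}(s):=Q_{ij}\Big(\sqrt{b_ib_j}\,\cos(\mathbf z_i,\mathbf z_j)+\sqrt{(1-b_i)(1-b_j)}\,\cos(\mathbf Z_{\mu_i},\mathbf Z_{\mu_j})\,s\Big). \tag{5}$$

**Proposition 2.** *Suppose both condition numbers are at most $L$. Then $Q_{ij}$ is $L$-Lipschitz, $\Theta_{ij}$ maps $[-1,1]$ into itself, and for $s<\tilde s$,*

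$$\big(\tilde s-\Theta_{ij}(\tilde s)\big)-\big(s-\Theta_{ij}(s)\big)\ge\frac{(\tilde s-s)^2}{8L^2}. \tag{6}$$

*In particular, $\Theta_{ij}$ has a unique fixed point $s_{ij}$, and $s_{ii}=1$.*

## IV. Performance Analysis

The main result assumes no model for the data or the noise.

**Theorem 1.** *Suppose every datum has a profile with condition number at most $L$ and effective size at least $k_0$. Let $0<\varepsilon\le1/2$. With probability at least*

$$1-N^2\exp\big(-(\varepsilon/L)^Ck_0\big),$$

*every choice of minimizers in (1) satisfies, for all $i,j$,*

$$\left|\frac{\|\mathbf a_i\|^2}{n\mathbb E\eta_i(\xi)^2}-1\right|\le\varepsilon,\qquad \big|\cos(\mathbf a_i,\mathbf a_j)-s_{ij}\big|\le\varepsilon. \tag{7}$$

*If $\mathbf R$ has independent uniform $\pm1/\sqrt n$ entries instead, the same holds with the failure probability increased by*

$$(L/\varepsilon)^C\,n\Big(\frac{n+\rho}{k_0}\Big)^2\sum_{i=1}^N[\mathbf Z_0]_{ii}^2. \tag{8}$$

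For fixed $L$ and $\varepsilon$, a Gaussian sketch thus needs an effective size of order $\log N$, as in the Johnson–Lindenstrauss lemma. When the leverage scores $[\mathbf Z_0]_{ii}$ are comparable, the sum in (8) is $\mathcal O(\rho^2/N)$. The sign matrices used in [1] are therefore covered once $N$ is large enough.

The formula is simplest when the data share a ridge level.

**Corollary 1.** *Suppose all $\mu_i$ are equal and all $\eta_i$ are proportional. Then $k$, $b$ and $Q$ do not depend on the data indices, and*

$$s_{ij}=\Psi\big(\cos(\mathbf z_i,\mathbf z_j)\big),$$

*where $s=\Psi(t)$ solves $s=Q(bt+(1-b)s)$. The function $\Psi$ is odd, and for $t<\tilde t$,*

$$\Psi(\tilde t)-\Psi(t)\ge\frac{bk}n(\tilde t-t),\qquad|\Psi(t)|\le|t|,\qquad1-\Psi(t)\le\sqrt{8L^3(1-t)}. \tag{9}$$

*If the profiles are identical, $0<\gamma<1$, and $k\ge(Ln/(\gamma k))^C\log N$, then with probability at least $1-1/N$, for all $i,j,l$,*

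$$\cos(\mathbf z_i,\mathbf z_j)\ge\cos(\mathbf z_i,\mathbf z_l)+\gamma\quad\Longrightarrow\quad\|\mathbf a_i-\mathbf a_j\|<\|\mathbf a_i-\mathbf a_l\|. \tag{10}$$

A nearest-neighbor graph depends only on the order of distances. In the setting of (10), the penalty, $\lambda$ and $n$ therefore affect the graph only through the single number $k$, up to near-ties.

For the noise-free form of Sketch-SSC, the condition number does not depend on the data at all.

**Corollary 2.** *Let $\phi=|\cdot|$, $\lambda=\infty$ and $n\ge2\rho$. Let $\mathbf X$ be any data matrix with $\rho\ge(\varepsilon^{-1}\log(en/\rho))^C\log N$. With probability at least $1-1/N$, for all $i,j$,*

$$\left|\cos(\mathbf a_i,\mathbf a_j)-\Psi\left(\frac{[\mathbf Z_0]_{ij}}{\sqrt{[\mathbf Z_0]_{ii}[\mathbf Z_0]_{jj}}}\right)\right|\le\varepsilon,$$

*where the odd, strictly increasing function $\Psi$ depends only on $\rho/n$.*

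Basis pursuit over random mixtures thus computes an entrywise monotone transform of the normalized shape interaction matrix. For independent subspaces, $\mathbf Z_0$ is block diagonal [5]. Codes from different subspaces are then nearly orthogonal, however small the angles between the subspaces.

**Remark 1.** When the constraint $\mathbf X=\mathbf{XRA}$ is feasible, its minimum nuclear norm solution is $(\mathbf{XR})^\dagger\mathbf X$ [4]. Noise-free Sketch-LRR therefore coincides with noise-free Sketch-LSR. The two-sided sketch of [1] is covered by conditioning on its left factor.

## V. Test Cases

### A. A sharp threshold below the rank

Let $\mathbf f_1,\dots,\mathbf f_K$ be unit vectors with all pairwise angles equal to $\psi\in(0,\pi/3]$. The $d$-dimensional subspaces $\mathbf f_l\otimes\mathbb R^d$ have all principal angles equal to $\psi$, and together they span $\rho=Kd$ dimensions.

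The data are all products $\mathbf f_l\otimes\mathbf y_j$, where the unit vectors $\mathbf y_1,\dots,\mathbf y_m$ satisfy $\sum_j\mathbf y_j\mathbf y_j^\top=(m/d)\mathbf I$. This idealizes $K$ similar objects observed under the same $m$ conditions.

Fix $t_0\in(0,1)$ and $t_1<t_0$. Assume that each $\mathbf y_j$ has inner product $t_0$ with exactly $q$ others, and at most $t_1$ with the rest. Assume also that the pairs with inner product $t_0$ form a connected graph. Put

$$k_*:=\sqrt{(t_0^{-1}-1)\,d\rho}.$$

For example, the vectors $(\pm\mathbf e_i\pm\mathbf e_j)/\sqrt2$, $i<j$, qualify for $d\ge3$, with $t_0=1/2$, $t_1=0$ and $k_*=\sqrt{d\rho}$.

**Theorem 2.** *For these data, a profile of one datum is a profile of all. Fix $\gamma\in(0,1/2)$ and let $K\to\infty$, with $L$ and $n/k$ bounded and $\log N=o(k)$. The angle $\psi$ and the penalty may vary arbitrarily. With probability tending to one:*

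1. *If $k\ge(1+\gamma)k_*$, the connected components of the $q$-nearest-neighbor graph are exactly the $K$ clusters.*
2. *If $\gamma k_*\le k\le(1-\gamma)k_*$, the nearest neighbor of every datum belongs to another subspace.*

In the first case spectral clustering is exact. For Sketch-SSC, the proof of Proposition 1 shows that every $k\in(0,\min(n,\rho))$ is attained by some $\lambda$. Moreover, $L$ is bounded here when $k/n$ stays away from $0$ and $1$.

Consequently, any fixed multiple $n$ of $k_*$ larger than $k_*$ suffices, although $k_*/\rho\to0$. Since $k\le n$, no penalty covered by the theorem lowers this threshold. Making the codes sparser only raises the required $n$.

### B. Sketch-SSC does not inherit the guarantees of SSC

Let $m\ge16$ be a power of two. Let $\mathbf h_1,\dots,\mathbf h_m$ be an orthonormal Hadamard basis of $\mathbb R^m$, and choose $\psi<\pi/4$ with $\sin2\psi=3/\sqrt m$. Consider the $4m$ unit vectors $\mathbf f$ of the forms

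$$\mathbf e_l\otimes(\cos\psi,\pm\sin\psi),\qquad\mathbf h_l\otimes(\pm\sin\psi,\cos\psi).$$

Each plane $\mathbf f\otimes\mathbb R^2$ contains three data $\mathbf f\otimes\mathbf y$, where $\mathbf y$ runs over three unit vectors at $120^\circ$. The *twin* of a datum is obtained by flipping the sign in $\mathbf f$. It lies in a different plane.

**Theorem 3.** *On these data, batch SSC for linear subspaces,*

$$\min\|\mathbf z\|_1\quad\text{subject to}\quad\mathbf{Xz}=\mathbf x_i,\ \ z_i=0,$$

*has a unique solution, supported on the two other points in the plane of $\mathbf x_i$. It therefore clusters exactly.*

*For Sketch-SSC, take any $n$ and $\lambda$ admitting a profile with $C(\log n)^C\log m\le k\le n/2$. With probability at least $1-1/N$, every sketched code is at least ten times closer to the code of its twin than to any other code from its own plane.*

The theorem includes $\lambda=\infty$ with $2\rho\le n\le\exp(m^c)$ for large $m$, while $N=12m$. Batch SSC codes are at distance $\sqrt2$ within a plane and $2$ across planes, so sketching reverses their order.

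## VI. Conclusions and Future Work

Over a dictionary of random mixtures, a separable convex penalty selects ridge levels and scalar nonlinearities, and batch LSR supplies the geometry. This explains how Sketch-SC can succeed far below the rank, and why it cannot in general replace SSC.

Several questions remain open. The exponent $C$ produced by the proof is large and has not been optimized. Codes with very few active atoms, the nuclear norm at finite $\lambda$, and sign sketches with moderate $N$ are not covered.

## Appendix A: Technical Proofs

### A. Supporting lemmata

Below, $\mathcal O_L(t)$ denotes a quantity bounded in absolute value by $CL^C|t|$.

**Lemma 1** (Gordon [12]; see [13]). *Let $\mathbf a$ and $\mathbf u$ range over compact sets, and let $\mathbf a_\perp,\mathbf u_\perp$ be their images under fixed orthogonal projections. Let $\Lambda$ be continuous, and let $\mathbf G,\mathbf g,\boldsymbol\xi$ be independent and standard. Then for all $t$,*

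$$\Pr\Big\{\min_{\mathbf a}\max_{\mathbf u}\,[\Lambda(\mathbf a,\mathbf u)-\mathbf u_\perp^\top\mathbf G\mathbf a_\perp]\le t\Big\}\le2\Pr\Big\{\min_{\mathbf a}\max_{\mathbf u}\,[\Lambda(\mathbf a,\mathbf u)-\|\mathbf a_\perp\|\mathbf g^\top\mathbf u_\perp-\|\mathbf u_\perp\|\boldsymbol\xi^\top\mathbf a_\perp]\le t\Big\}.$$

*By symmetry, the same holds for the events $\{\max_{\mathbf u}\min_{\mathbf a}[\cdots]\ge t\}$.*

**Lemma 2** (Adaptive conditioning; cf. [17]). *Let $\mathbf g_t\in\mathbb R^\rho$ and $\boldsymbol\xi_t\in\mathbb R^n$, $t\le T$, and $\tilde{\mathbf G}\in\mathbb R^{\rho\times n}$ be independent and standard. Let $(\mathbf p_t)$ and $(\mathbf q_t)$ be orthonormal sequences in $\mathbb R^n$ and $\mathbb R^\rho$. Suppose $\mathbf p_t$ is a function of $(\mathbf g_l,\boldsymbol\xi_l)_{l<t}$, and $\mathbf q_t$ is a function of these and $\mathbf g_t$. Let $\boldsymbol\Pi_t$ and $\boldsymbol\Pi'_t$ project onto the orthogonal complements of the first $t$ vectors of the respective sequences. Then the following matrix is standard:*

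$$\mathbf G:=\sum_{t=1}^T\big(\boldsymbol\Pi'_{t-1}\mathbf g_t\mathbf p_t^\top+\mathbf q_t\boldsymbol\xi_t^\top\boldsymbol\Pi_t\big)+\boldsymbol\Pi'_T\tilde{\mathbf G}\boldsymbol\Pi_T. \tag{11}$$

*Proof.* Let $\mathbf G_t$ be (11) without its first $t$ summands. We show by backward induction that, given the first $t$ rounds, $\mathbf G_t$ has the law of $\boldsymbol\Pi'_t\tilde{\mathbf G}\boldsymbol\Pi_t$. This is clear for $t=T$.

Assume it for $t$, and condition on the first $t-1$ rounds and on $\mathbf g_t$. Then $\mathbf G_t$ is independent of $\boldsymbol\xi_t$, so $\mathbf q_t\boldsymbol\xi_t^\top\boldsymbol\Pi_t+\mathbf G_t$ has the law of $\boldsymbol\Pi'_{t-1}\tilde{\mathbf G}\boldsymbol\Pi_t$. This law does not depend on $\mathbf g_t$. Adding $\boldsymbol\Pi'_{t-1}\mathbf g_t\mathbf p_t^\top$ gives the claim for $t-1$. ∎

**Normalization.** Fix a datum $\mathbf x$ and its profile. Put

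$$\mathbf G:=\sqrt n\,\mathbf V^\top\mathbf R,\qquad\mathbf P:=(\mathbf I+\mu\boldsymbol\Sigma^{-2})^{-1},\qquad\mathbf v:=\frac{\sqrt n}{\tau k}\mathbf V^\top\mathbf z.$$

The matrix $\mathbf G$ is standard and common to all data. Also,

$$\operatorname{tr}\mathbf P=k,\qquad\operatorname{tr}\mathbf P^2=\chi k,\qquad\|\mathbf v\|^2=b,\qquad\mathbf v^\top\mathbf{Pv}=b\omega.$$

Define the convex function $h$, the concave function $\ell$, and the objective $J$ by

$$h(\mathbf a):=\frac{\kappa}{\tau^2k}\sum_l\phi(\tau\sqrt k\,a_l),\qquad\ell(\mathbf u):=\tfrac12\|\mathbf u\|^2-\tfrac12(\mathbf u-\mathbf v)^\top\mathbf P^{-1}(\mathbf u-\mathbf v),$$

$$J(\mathbf a):=\sup_{\mathbf u}\big\{h(\mathbf a)+\ell(\mathbf u)-\mathbf u^\top\mathbf{Ga}/\sqrt k\big\}. \tag{12}$$

For $\mu>0$, evaluating the supremum gives

$$J(\mathbf a)=h(\mathbf a)+\frac{n}{2\mu\tau^2k^2}\big\|\mathbf x-\tau\sqrt k\,\mathbf{XRa}\big\|^2+\text{const}.$$

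For $\mu=0$, the quadratic term becomes an equality constraint. By the first equation of (3), *every sketched code divided by $\tau\sqrt k$ minimizes $J$*, provided that $J$ is finite somewhere.

The proximal map of $h$ acts entrywise as $f(t)=\eta(\sqrt k\,t)/(\tau\sqrt k)$. It is the gradient of

$$\Phi(\mathbf y):=\max_{\mathbf a}\{\mathbf y^\top\mathbf a-h(\mathbf a)-\tfrac12\|\mathbf a\|^2\}\ge0.$$

Strong convexity of $h+\frac12\|\cdot\|^2$ gives

$$h(\mathbf a)-\mathbf y^\top\mathbf a\ge-\Phi(\mathbf y)-\tfrac12\|\mathbf a\|^2+\tfrac12\|\mathbf a-f(\mathbf y)\|^2, \tag{13}$$

with equality at $\mathbf a=f(\mathbf y)$.

For $\mathbf y\sim\mathcal N(\mathbf 0,\mathbf I_n/k)$, define

$$\bar\Phi(\sigma):=\mathbb E\Phi(\sigma\mathbf y),\qquad r(\sigma)^2:=\mathbb E\|f(\sigma\mathbf y)\|^2,\qquad J_*:=\tfrac12-\bar\Phi(1).$$

By (3) and Gaussian integration by parts, $r(1)=r$, $\bar\Phi'(1)=1$ and $\mathbb Ef'(\xi/\sqrt k)=k/n$.

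**Lemma 3.** *For $|\sigma-1|\le c/L$, one has $r(\sigma)\le2$ and*

$$\tfrac12\sigma^2-\bar\Phi(\sigma)=J_*+\mathcal O_L((\sigma-1)^2),\qquad|r(\sigma)-r|\le\frac{|\sigma-1|}r+\mathcal O_L((\sigma-1)^2),$$

$$\mathbb E\|f(\sigma\mathbf y)-f(\mathbf y)\|^2\le CL(\sigma-1)^2.$$

*On this interval $\bar\Phi$ and $r(\cdot)$ are $\mathcal O_L(1)$-Lipschitz. Moreover, for $0<\delta<1$,*

$$\Pr\{|\mathbf y^\top f(\mathbf y)-1|>\delta\}\le2e^{-c\delta^2k/L}.$$

*Proof.* For $p=2,4$,

$$\mathbb E\big[\xi^pe^{\xi^2/(8L)};\ \xi^2>8L\big]\le e^{-L}\,\mathbb E\big[\xi^pe^{\xi^2/4}\big]\le Ck/n. \tag{14}$$

A change of variables gives

$$\bar\Phi''(\sigma)=\frac n{k\sigma^3}\mathbb E\big[\xi^2f'(\xi/\sqrt k)\,e^{\xi^2(1-\sigma^{-2})/2}\big].$$

Split the expectation at $\xi^2=8L$. Using $0\le f'\le1$, $\mathbb Ef'(\xi/\sqrt k)=k/n$ and (14) yields $0\le\bar\Phi''\le CL$. Taylor's formula gives the first estimate.

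The derivative of $r(\sigma)^2$ lies between $0$ and $2\bar\Phi'(\sigma)$. Hence $|r(\sigma)^2-r^2|\le2|\sigma-1|+CL(\sigma-1)^2$. Since $r^2\ge1/L$, the claims about $r(\sigma)$ and the Lipschitz bounds follow.

Because $0\le f'\le1$,

$$\mathbb E\|f(\sigma\mathbf y)-f(\mathbf y)\|^2\le(\sigma-1)\big(\bar\Phi'(\sigma)-\bar\Phi'(1)\big)\le CL(\sigma-1)^2.$$

Finally, $k\,\mathbf y^\top f(\mathbf y)$ is a sum of $n$ independent copies of a variable $Y$ with $0\le Y\le\xi^2$ and $\mathbb EY=k/n$. The same split gives $\mathbb E[Y^2e^{Y/(8L)}]\le CLk/n$. The centered sum therefore has moment generating function at most $\exp(CLkt^2)$ for $|t|\le1/(8L)$. Chernoff's bound finishes the proof. ∎

**Lemma 4.** *Consider two data, indexed by $i,j\in\{1,2\}$. Let $\boldsymbol\Xi\in\mathbb R^{n\times(T+1)}$ and $\mathbf H\in\mathbb R^{\rho\times(T+1)}$ be standard, and write $F_i(\boldsymbol\alpha):=f_i(\boldsymbol{\Xi\alpha}/\sqrt{k_i})$. Suppose $0<\delta\le1/2$ and $\delta^2k_0\ge C(T+1)(L+\log(1/\delta))$. With probability at least $1-Ce^{-c\delta^2k_0}$, the following hold.*

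*(a) For all $\boldsymbol\alpha$ whose norm $\sigma$ satisfies $|\sigma-1|\le c/L$,*

$$\big|\|F_i(\boldsymbol\alpha)\|-r_i(\sigma)\big|\le\delta,\qquad\big|\Phi_i(\boldsymbol{\Xi\alpha}/\sqrt{k_i})-\bar\Phi_i(\sigma)\big|\le\delta,$$

$$\|F_i(\boldsymbol\alpha)-F_i(\boldsymbol\alpha/\sigma)\|\le\delta+C\sqrt L\,|\sigma-1|.$$

*(b) For all unit vectors $\boldsymbol\alpha,\tilde{\boldsymbol\alpha}$,*

$$\big|F_i(\boldsymbol\alpha)^\top F_j(\tilde{\boldsymbol\alpha})-r_ir_jQ_{ij}(\boldsymbol\alpha^\top\tilde{\boldsymbol\alpha})\big|\le\delta.$$

*(c) One has $\|\mathbf H^\top\mathbf w\|\le\delta\sqrt{k_0}$ for $\mathbf w\in\{\mathbf v_i,\mathbf P_j\mathbf v_i,\mathbf P_i^2\mathbf v_i\}$, and*

$$\|\mathbf H^\top\mathbf P_i\mathbf H-k_i\mathbf I\|\le\delta k_i,\qquad\|\mathbf H^\top\mathbf P_i\mathbf P_j\mathbf H-\operatorname{tr}(\mathbf P_i\mathbf P_j)\mathbf I\|\le\delta\sqrt{k_ik_j}.$$

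*Proof.* First fix $\boldsymbol\alpha$ and $\tilde{\boldsymbol\alpha}$. The two norms in (a) are $C/\sqrt{k_0}$-Lipschitz functions of $\boldsymbol\Xi$. Gaussian concentration and Lemma 3 give their bounds with $\delta/2$ in place of $\delta$.

The value of $\Phi_i$ in (a) and the inner product in (b) have gradients of norm at most $C(\|F_i\|+\|F_j\|)/\sqrt{k_0}$. For $2\le p\le k_0$, this bound has $L^p$ norm at most $C/\sqrt{k_0}$. Apply the Gaussian inequality [20]

$$\|Y-\mathbb EY\|_{L^p}\le C\sqrt p\,\big\|\|\nabla Y\|\big\|_{L^p}$$

with $p=c\delta^2k_0$. Markov's inequality then gives deviation at most $\delta/2$, except with probability $e^{-c\delta^2k_0}$.

With probability at least $1-e^{-n/2}$, one has $\|\boldsymbol\Xi\|\le3\sqrt n$. Since $n/k_i\le e^L$, all the functions involved are then $Ce^{CL}$-Lipschitz in $\boldsymbol\alpha$ and $\tilde{\boldsymbol\alpha}$. A union bound over a net with $\exp\big(C(T+1)(L+\log(1/\delta))\big)$ points proves (a) and (b).

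For (c), the vector $\mathbf H^\top\mathbf w$ is Gaussian in $\mathbb R^{T+1}$ with covariance at most $\mathbf I$. For $\mathbf 0\preceq\mathbf W\preceq\mathbf I$, the Hanson–Wright inequality and a net [21] give

$$\|\mathbf H^\top\mathbf{WH}-(\operatorname{tr}\mathbf W)\mathbf I\|\le C\big(\sqrt{(T+1+t)\operatorname{tr}\mathbf W}+T+1+t\big)$$

with probability at least $1-2e^{-t}$. Take $t=c\delta^2k_0$, and note that the $\mathbf P_i$ commute. ∎

### B. Main proofs

**Proof of Proposition 1.** Take $\mu\ge0$ with $k=\operatorname{tr}\mathbf Z_\mu<n$, and define $\theta>0$ as in the statement. Let $Y$ have the law of $|\xi|-\theta$ given $|\xi|>\theta$, and put $r^2=\mathbb EY^2$.

Integration by parts gives $r^2+\theta\,\mathbb EY=1$. The Gaussian hazard rate at $t\ge0$ is at most $1+t$, so $\mathbb EY\ge c/(1+\theta)$. Therefore

$$r^2\ge\frac c{(1+\theta)^2},\qquad b:=1-r^2\chi\ge1-r^2\ge c\min(\theta,1).$$

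The last two equations of (3) hold exactly when $\tau=\sqrt n\|\mathbf z\|/(k\sqrt b)$ and $\kappa=\theta\tau$. The first becomes

$$\lambda=\frac{\sqrt{nb}}{\mu\theta\|\mathbf z\|}.$$

As $\mu\to\infty$, one has $\mu\mathbf z\to\mathbf X^\top\mathbf x\ne\mathbf 0$ and $\theta\to\infty$, so the right side tends to $0$. As $\mu$ decreases to the end of its range, $\theta$ stays bounded and either $\mu$ or $\theta$ tends to $0$. The right side then tends to $\infty$. By continuity, every finite $\lambda$ is attained. If $n>\rho$, the value $\mu=0$ is allowed and gives $\lambda=\infty$.

The bound on $L$ follows from $1-k/n\le\theta\le\sqrt{2\log(n/k)}$. ∎

**Proof of Proposition 2.** Let $c_{i,l}$ be the coefficients of $\eta_i/\sqrt{\mathbb E\eta_i^2}$ in the orthonormal Hermite basis. They vanish for even $l$, and $Q_{ij}(t)=\sum_lc_{i,l}c_{j,l}t^l$. Thus

$$|Q'_{ij}(t)|^2\le Q'_{ii}(|t|)\,Q'_{jj}(|t|),\qquad Q'_{ii}(1)=\frac{\mathbb E(\eta_i')^2}{\mathbb E\eta_i^2}\le\frac{\tau_i\mathbb E\eta_i'}{\mathbb E\eta_i^2}=\frac1{r_i^2}.$$

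This proves the Lipschitz bound.

On $[0,1]$ the function $Q'_{ii}$ is convex, and $Q'_{ii}(0)\le1$. Since $1-b_i\le r_i^2$ by (4),

$$(1-b_i)Q'_{ii}(t)\le(1-b_i)(1-t)+t\le1-(1-t)/L.$$

Write the argument in (5) as $w_0+ws$. Then $w\ge0$, and Cauchy–Schwarz gives $|w_0|+w\le1$. Hence $1-|w_0+ws|\ge w(1-|s|)$, and

$$|\Theta'_{ij}(s)|\le\min\Big\{wL,\ 1-\frac{w(1-|s|)}L\Big\}\le1-\frac{1-|s|}{2L^2}.$$

For the last step, use the first bound if $w\le1/(2L)$ and the second otherwise.

The integral of $1-|s|$ over a subinterval of $[-1,1]$ is at least a quarter of its squared length. This proves (6), and hence uniqueness of the fixed point. Existence follows from continuity. Finally, $\Theta_{ii}(1)=Q_{ii}(1)=1$. ∎

**Proof of Theorem 1.** It suffices to treat two data, labeled $1$ and $2$, and take a union bound. The index is dropped when only one datum is involved.

Set $\delta=(\varepsilon/L)^{C_1}$ for a large absolute constant $C_1$, and put $T=2\lceil1/\delta\rceil$. We may assume that $k_0$ is large enough for Lemma 4, since otherwise the stated probability bound is vacuous. In particular, $T<\min(n,\rho)$.

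Call a matrix $\mathbf G'$ *close* if $\|\mathbf G'-\mathbf G\|\le\delta\sqrt{k_0}$, and let $J'$ be (12) with $\mathbf G'$ in place of $\mathbf G$. We prove (7) simultaneously for all close matrices.

*Step 1: The value $J_*$ is nearly attained.* Restrict $\mathbf a$ to the ball of radius $2$ and $\mathbf u$ to a ball of radius $M$. By the minimax theorem, for every close $\mathbf G'$ the restricted value of (12) is at most

$$\max_{\mathbf u}\min_{\mathbf a}\big\{h(\mathbf a)+\ell(\mathbf u)+2\delta\|\mathbf u\|-\mathbf u^\top\mathbf{Ga}/\sqrt k\big\}.$$

Lemma 1 replaces the last term by $-\mathbf w^\top\mathbf u-\|\mathbf u\|\mathbf y^\top\mathbf a$, where $\mathbf w=\|\mathbf a\|\mathbf g/\sqrt k$ and $\mathbf y=\boldsymbol\xi/\sqrt k$. Work on the event of Lemma 4 for the single columns $\boldsymbol\xi$ and $\mathbf g$, and on $|\mathbf y^\top f(\mathbf y)-1|\le\delta$.

For every $\mathbf u$, choose $\mathbf a=(1+\gamma)f(\mathbf y)$ with $\gamma=C_2L\delta$. The concave function $\ell(\mathbf u)-\mathbf w^\top\mathbf u$ has gradient $\mathbf u_0$ at the point $\mathbf u_0:=\mathbf v-\mathbf{Pw}$. Its tangent plane there gives

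$$\ell(\mathbf u)-\mathbf w^\top\mathbf u\le\tfrac12\mathbf w^\top\mathbf{Pw}-\mathbf w^\top\mathbf v-\tfrac12\|\mathbf u_0\|^2+\|\mathbf u_0\|\|\mathbf u\|. \tag{15}$$

By (4),

$$\|\mathbf u_0\|^2=b+(1-b)(1+\gamma)^2+\mathcal O(\delta)\le(1+\gamma)^2-2b\gamma+\mathcal O(\delta).$$

Since $b\ge1/L$, a large $C_2$ ensures $\|\mathbf u_0\|+2\delta\le\mathbf y^\top\mathbf a$. The total coefficient of $\|\mathbf u\|$ is then nonpositive.

The other terms on the right of (15) sum to $\frac12r^2-\frac12+\mathcal O_L(\delta)$. Convexity and $\phi(2t)\le4\phi(t)$, followed by equality in (13), give

$$h(\mathbf a)\le(1+3\gamma)h(f(\mathbf y))=1-\bar\Phi(1)-\tfrac12r^2+\mathcal O_L(\delta).$$

The auxiliary value is therefore at most $J_*+\mathcal O_L(\delta)$, uniformly in $M$.

Let $M\to\infty$. Both the relevant events and the compact sublevel sets in $\mathbf a$ are nested. Hence there is $\delta_1=\mathcal O_L(\delta)$ such that, except with probability $Ce^{-c\delta^2k_0/L}$,

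$$\min_{\|\mathbf a\|\le2}J'(\mathbf a)\le J_*+\delta_1\quad\text{for every close }\mathbf G'. \tag{16}$$

*Step 2: A construction of $\mathbf G$.* Let $\mathbf H=[\mathbf g_1,\dots,\mathbf g_{T+1}]$ and $\boldsymbol\Xi=[\boldsymbol\xi_1,\dots,\boldsymbol\xi_{T+1}]$ be independent and standard. For sequences as in Lemma 2, write $\mathbf a_\perp=\boldsymbol\Pi_T\mathbf a$ and $\mathbf u_\perp=\boldsymbol\Pi'_T\mathbf u$, and set

$$\boldsymbol\beta(\mathbf a):=(\mathbf p_1^\top\mathbf a,\dots,\mathbf p_T^\top\mathbf a,\|\mathbf a_\perp\|),\qquad\boldsymbol\alpha(\mathbf u):=(\mathbf q_1^\top\mathbf u,\dots,\mathbf q_T^\top\mathbf u,\|\mathbf u_\perp\|).$$

These maps preserve norms. They also preserve an inner product whenever one of its two vectors lies in the span of the corresponding sequence. Define

$$U_i(\mathbf a):=\mathbf v_i-\frac{r_i}{\sqrt{k_i}}\mathbf P_i\mathbf H\frac{\boldsymbol\beta(\mathbf a)}{\|\mathbf a\|},\qquad S_i(\mathbf a):=F_i\Big(\frac{\boldsymbol\alpha(U_i(\mathbf a))}{\|U_i(\mathbf a)\|}\Big).$$

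A normalized zero vector is read as $\mathbf e_1$.

Consider the iterates $\mathbf a_i^0=r_i\mathbf e_1$ and $\mathbf a_i^{l+1}=S_i(\mathbf a_i^l)$. The sequences are chosen along with them. In round $t=2l+i$, where $0\le l<T/2$, proceed as follows.

- Choose $\mathbf p_t$ so that $\mathbf a_i^l\in\operatorname{span}(\mathbf p_1,\dots,\mathbf p_t)$. Then $U_i(\mathbf a_i^l)$ uses only the first $t$ columns of $\mathbf H$.
- Choose $\mathbf q_t$ so that $U_i(\mathbf a_i^l)\in\operatorname{span}(\mathbf q_1,\dots,\mathbf q_t)$. Then $\mathbf a_i^{l+1}$ uses only the first $t$ columns of $\boldsymbol\Xi$.

Both choices are made by Gram–Schmidt, with a fixed rule in case of linear dependence. Call the iterates with $l<T/2$ *recorded*. By Lemma 2, we may take $\mathbf G$ to be (11).

Conditionally on the $T$ rounds, Lemma 1 applies to $\tilde{\mathbf G}$, with auxiliary vectors $\mathbf g_{T+1}$ and $\boldsymbol\xi_{T+1}$. Expanding (11) shows that the auxiliary objective is

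$$A(\mathbf a,\mathbf u):=h(\mathbf a)+\ell(\mathbf u)-\frac{\mathbf u^\top\mathbf H\boldsymbol\beta(\mathbf a)+\mathbf a^\top\boldsymbol{\Xi\alpha}(\mathbf u)-\boldsymbol\alpha(\mathbf u)^\top\mathbf E\boldsymbol\beta(\mathbf a)}{\sqrt k}. \tag{17}$$

Here $\mathbf E$ is square of order $T+1$. Its entries are $[\mathbf E]_{lt}=\mathbf q_l^\top\mathbf g_t$ for $l<t$, and $[\mathbf E]_{tl}=\mathbf p_l^\top\boldsymbol\xi_t$ for $l\le\min(t,T)$. Its last diagonal entry is zero. Successive conditioning shows that the other entries are i.i.d. $\mathcal N(0,1)$.

Let $\mathcal E$ be the event that the conclusions of Lemma 4 hold and $\|\mathbf E\|\le\delta\sqrt{k_0}$. Then $\Pr(\mathcal E^c)\le Ce^{-c\delta^2k_0}$. Steps 3 and 4 take place on $\mathcal E$.

*Step 3: Two almost fixed points.* Let $\mathbf a\ne\mathbf 0$ be arbitrary, and let $\tilde{\mathbf a}$ be a recorded iterate of datum $j$. Lemma 4(c) gives $\|U_i(\mathbf a)\|^2=b_i+r_i^2\chi_i+\mathcal O(\delta)=1+\mathcal O(\delta)$, and

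$$U_i(\mathbf a)^\top U_j(\tilde{\mathbf a})=\mathbf v_i^\top\mathbf v_j+\frac{r_ir_j\operatorname{tr}(\mathbf P_i\mathbf P_j)}{\sqrt{k_ik_j}}\cos(\mathbf a,\tilde{\mathbf a})+\mathcal O(\delta).$$

By (4), the main term is the argument of $Q_{ij}$ in (5) at $s=\cos(\mathbf a,\tilde{\mathbf a})$. Lemma 4(a),(b) now gives $\|S_i(\mathbf a)\|=r_i+\mathcal O(\delta)$ and

$$\cos\big(S_i(\mathbf a),S_j(\tilde{\mathbf a})\big)=\Theta_{ij}\big(\cos(\mathbf a,\tilde{\mathbf a})\big)+\mathcal O_L(\delta). \tag{18}$$

Put $s_l=\cos(\mathbf a_i^l,\mathbf a_i^{l+1})$. By (18), (6) and $\Theta_{ii}(1)=1$,

$$s_{l+1}\ge s_l+\frac{(1-s_l)^2}{8L^2}-\mathcal O_L(\delta),\qquad l<T/2.$$

Summing over $l$ shows that $\min_{l<T/2}(1-s_l)^2=\mathcal O_L(\delta)$. Let $\hat{\mathbf a}_i$ be the first recorded iterate attaining this minimum. It is a function of the $T$ rounds alone, and

$$\|\hat{\mathbf a}_i\|=r_i+\mathcal O(\delta),\qquad\|S_i(\hat{\mathbf a}_i)-\hat{\mathbf a}_i\|=\mathcal O_L(\delta^{1/4}). \tag{19}$$

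By (18) and (19), the number $s=\cos(\hat{\mathbf a}_1,\hat{\mathbf a}_2)$ satisfies $s-\Theta_{12}(s)=\mathcal O_L(\delta^{1/4})$. Then (6) yields

$$\cos(\hat{\mathbf a}_1,\hat{\mathbf a}_2)=s_{12}+\mathcal O_L(\delta^{1/8}). \tag{20}$$

*Step 4: Every near-minimizer of the auxiliary problem is almost fixed.* Suppose that

$$\|\mathbf a\|\le3,\qquad\max_{\|\mathbf u\|\le2}A(\mathbf a,\mathbf u)\le J_*+\delta_1+6\delta. \tag{21}$$

For $|t|\le\sqrt\delta$, test (21) with $\mathbf u=\mathbf v-\mathbf{Pw}$, where

$$\mathbf w:=\frac{r+t}{\sqrt k}\mathbf H\frac{\boldsymbol\beta(\mathbf a)}{\|\mathbf a\|}+\frac{tr\min(\chi,\omega)}{b\omega}\mathbf v.$$

The coefficient of $\mathbf v$ is at most $L\sqrt\delta$ in absolute value. Lemma 4(c) and (4) give

$$\mathbf w^\top\mathbf{Pw}=(r+t)^2+\mathcal O_L(\delta),\qquad-\frac{\mathbf u^\top\mathbf H\boldsymbol\beta(\mathbf a)}{\sqrt k}=(r+t)\|\mathbf a\|+\mathcal O_L(\delta),$$

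$$\sigma^2:=\|\mathbf u\|^2=1+2tr(\chi-\omega)_++\mathcal O_L(\delta).$$

In particular, $\|\mathbf u\|\le2$ and $(\sigma-1)^2=\mathcal O_L(\delta)$. Also, $\ell(\mathbf u)=\frac12\sigma^2-\frac12\mathbf w^\top\mathbf{Pw}$.

Insert these expressions in (17). Apply (13) with $\mathbf y=\boldsymbol{\Xi\alpha}(\mathbf u)/\sqrt k$, followed by Lemmas 4(a) and 3. The result is

$$A(\mathbf a,\mathbf u)\ge J_*+\tfrac12\|\mathbf a-F(\boldsymbol\alpha(\mathbf u))\|^2-\tfrac12(\|\mathbf a\|-r-t)^2-\mathcal O_L(\delta).$$

With $\Delta:=\|\mathbf a\|-r$, condition (21) therefore implies

$$\|\mathbf a-F(\boldsymbol\alpha(\mathbf u))\|^2\le(\Delta-t)^2+\mathcal O_L(\delta). \tag{22}$$

First take $t=\sqrt\delta\operatorname{sign}\Delta$. The definition of $L$ gives $(\chi-\omega)_+\le1-1/L$. By Lemmas 3 and 4(a), $\|F(\boldsymbol\alpha(\mathbf u))\|=r+\tilde t$ with

$$|\tilde t|\le(1-1/L)\sqrt\delta+\mathcal O_L(\delta).$$

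The left side of (22) is at least $(\Delta-\tilde t)^2$. Expanding both squares gives $2|\Delta|\sqrt\delta/L\le\mathcal O_L(\delta)$, so $\Delta=\mathcal O_L(\sqrt\delta)$.

Next take $t=0$, so that $\mathbf u=U(\mathbf a)$. Then (22) and Lemma 4(a) give

$$\|\mathbf a-S(\mathbf a)\|=\mathcal O_L(\sqrt\delta).$$

Together with (18) and (19), this shows that $s=\cos(\mathbf a,\hat{\mathbf a})$ satisfies $\Theta_{ii}(s)-s=\mathcal O_L(\delta^{1/4})$. By (6), $1-s=\mathcal O_L(\delta^{1/8})$. We conclude that (21) implies

$$\|\mathbf a-\hat{\mathbf a}\|<\delta_2 \tag{23}$$

for a deterministic $\delta_2=\mathcal O_L(\delta^{1/16})$.

*Step 5: Return to the original problem.* The compact set

$$\mathcal B:=\{\mathbf a:\|\mathbf a\|\le3,\ \|\mathbf a-\hat{\mathbf a}\|\ge\delta_2\}$$

is determined by the $T$ rounds. By (23), on $\mathcal E$ none of its points satisfies (21).

Apply Lemma 1 conditionally on these rounds, with $\mathbf a\in\mathcal B$ and $\|\mathbf u\|\le2$, and then average. On these sets, passing to a close matrix changes the objective by at most $6\delta$. Thus, except with probability $2\Pr(\mathcal E^c)$,

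$$J'>J_*+\delta_1\ \text{ on }\mathcal B\quad\text{for every close }\mathbf G'.$$

The convex set $\{J'\le J_*+\delta_1\}$ therefore misses $\mathcal B$. By (16), it meets the ball of radius $2$, so it contains a point within distance $\delta_2$ of $\hat{\mathbf a}$. The sphere of radius $\delta_2$ around $\hat{\mathbf a}$ lies in $\mathcal B$. By convexity, the whole sublevel set lies inside that sphere, and so does every minimizer.

Now use (19), (20) and $\tau^2kr^2=n\mathbb E\eta(\xi)^2$. They give (7) when $C_1$ is large enough. The failure probability for one pair is at most $Ce^{-c\delta^2k_0/L}$, and the union bound proves the Gaussian claim.

*Step 6: Sign matrices.* The matrix $\sqrt n\mathbf V^\top\mathbf R$ is a sum of fixed rank-one matrices multiplied by independent signs. For each $i$, there are $n$ such matrices with squared Frobenius norm $[\mathbf Z_0]_{ii}$.

Put $\zeta=\delta\sqrt{k_0}/(6\sqrt{n+\rho})$, and let $\mathbf G_1$ be an independent standard matrix. For any Borel set $\mathcal A$, the function $\mathbf M\mapsto\Pr\{\mathbf M+\zeta\mathbf G_1\in\mathcal A\}$ has fourth derivative at most $C\|\mathbf W\|_F^4/\zeta^4$ in direction $\mathbf W$.

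Replace the signs by Gaussian variables one at a time, as in Lindeberg's method. The first three moments agree. Hence, after $\zeta\mathbf G_1$ is added to each, the sign and Gaussian versions differ in total variation by at most

$$Cn\zeta^{-4}\sum_i[\mathbf Z_0]_{ii}^2,$$

which is bounded by (8).

Couple the two smoothed matrices so that they agree except with this probability. Each smoothing term has norm at most $3\zeta\sqrt{n+\rho}$, except with probability $e^{-(n+\rho)/2}$. Outside these events the sign version is close to $\mathbf G$, and Step 5 applies. ∎

**Proof of Corollary 1.** By (3) and (4), the values of $k$, $r$ and $b$ are common to all data, and so is $Q$. Equation (5) becomes $\Theta_t(s)=Q(bt+(1-b)s)$, where $t=\cos(\mathbf z_i,\mathbf z_j)$.

The series of $Q$ has only odd powers, with nonnegative coefficients summing to one. Hence $\Psi$ is odd, $Q(t)\le t$ on $[0,1]$, and

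$$Q'\ge Q'(0)=\frac k{nr^2}\ge\frac kn.$$

The function $s-\Theta_t(s)$ increases in $s$ and decreases in $t$, so $\Psi$ is nondecreasing. The fixed-point equation and the lower bound on $Q'$ now give the first bound in (9).

The second bound follows from $t-\Theta_t(t)=t-Q(t)\ge0$ for $t\ge0$. The third follows from (6) and $1-\Theta_t(1)\le L(1-t)$. For (10), apply Theorem 1 with $\varepsilon=c\gamma k/(nL)$. ∎

**Proof of Corollary 2.** Proposition 1 provides profiles with $\mu=0$, $k=\rho$ and $\chi=\omega=1$. Hence $L\le C\log(en/\rho)$. The numbers $\theta$, $r$ and $b=1-r^2$ depend only on $\rho/n$, so the $\eta_i$ are proportional. Since $\mathbf Z_0$ is a projection, $\mathbf z_i^\top\mathbf z_j=[\mathbf Z_0]_{ij}$. Apply Theorem 1 and Corollary 1. ∎

**Proof of Theorem 2.** The Gram matrix of the $\mathbf f_l$ has eigenvalue $1+(K-1)\cos\psi$ on $\mathbf 1$, and $1-\cos\psi$ on its orthogonal complement. With $\mathbf Y=[\mathbf y_1,\dots,\mathbf y_m]$, it follows that

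$$\mathbf Z_\mu=\Big(c_2\mathbf I+\frac{c_1-c_2}K\mathbf{11}^\top\Big)\otimes\frac dm\mathbf Y^\top\mathbf Y,\qquad k=d\big(c_1+(K-1)c_2\big),$$

for some $0<c_2\le c_1\le1$. The second factor is a projection with constant diagonal. All powers of $\mathbf Z_\mu$ thus have constant diagonals, so the data share their profiles and $\omega\ge\chi$.

The cosine between two LSR codes is $\mathbf y_j^\top\mathbf y_{j'}$ within a subspace. Across subspaces it is $w\,\mathbf y_j^\top\mathbf y_{j'}$, where

$$w=\frac{c_1^2-c_2^2}{c_1^2-c_2^2+Kc_2^2}\le\frac1{1+Kc_2^2}.$$

In both cases of the theorem $k/d\to\infty$, so

$$Kc_2^2=(1+o(1))\,(t_0^{-1}-1)\,(k/k_*)^2.$$

In case 1, $w$ is eventually below $t_0$ by a fixed margin. By (10), the $q$ nearest neighbors of each datum are exactly its $q$ neighbors with inner product $t_0$ in its own subspace. The graph consists of $K$ disjoint copies of a connected graph.

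In case 2, $c_2$ is of order $K^{-1/2}$. The ratio of the two eigenvalues above is at least $K$. Hence $c_1/(1-c_1)\ge Kc_2\to\infty$, so $c_1\to1$ and $w=(1+Kc_2^2)^{-1}+o(1)$. This exceeds $t_0$ by a fixed margin. By (10), the data with the same $\mathbf y_j$ in other subspaces are closer than every other datum of the same subspace. ∎

**Proof of Theorem 3.** Fix $\mathbf x=\mathbf f\otimes\mathbf y$. It equals minus the sum of the two other data in its plane.

Let $\tilde{\mathbf f}$ be the sign-flipped version of $\mathbf f$. Choose $\mathbf w\in\operatorname{span}(\mathbf f,\tilde{\mathbf f})$ with $\mathbf w^\top\mathbf f=1$ and $\mathbf w^\top\tilde{\mathbf f}=0$. Then $\|\mathbf w\|=1/\sin2\psi=\sqrt m/3$. Since $|\mathbf e_l^\top\mathbf h_{l'}|=1/\sqrt m$, one has $|\mathbf w^\top\mathbf f'|\le1/3$ for all $\mathbf f'\ne\mathbf f$.

The vector $2\mathbf w\otimes\mathbf y$ has inner product $2$ with $\mathbf x$, and $-1$ with the two other data in its plane. Its inner products with all remaining data are at most $2/3$ in absolute value. Every feasible code therefore has $\ell_1$-norm at least $2$, with equality only if it is supported on those two data. They are linearly independent, so the solution is unique.

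For Sketch-SSC, note that $\sum\mathbf{ff}^\top=2\mathbf I$, so $\mathbf{XX}^\top=3\mathbf I$. For every $\mu$, it follows that $\cos(\mathbf z_i,\mathbf z_j)=\mathbf x_i^\top\mathbf x_j$ and $\omega=\chi$. The data share their profiles, and Proposition 1 gives $L\le C\log n$.

Within a plane, $s_{ij}=\Psi(-1/2)\le0$. For twins, $1-\cos2\psi\le9/m$, so (9) gives

$$1-s_{ij}\le\sqrt{72L^3/m}.$$

Since $k\le\rho=4m$, the hypothesis on $k$ makes this smaller than any prescribed absolute constant once $C$ is large. Theorem 1, with a sufficiently small absolute $\varepsilon$, completes the proof. ∎

## References

[1] P. A. Traganitis and G. B. Giannakis, "Sketched subspace clustering," *IEEE Trans. Signal Process.*, 2018; arXiv:1707.07196.

[2] E. Elhamifar and R. Vidal, "Sparse subspace clustering: Algorithm, theory, and applications," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2013.

[3] C. Lu, H. Min, Z. Zhao, L. Zhu, D. Huang, and S. Yan, "Robust and efficient subspace segmentation via least squares regression," *Proc. ECCV*, 2012.

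[4] G. Liu, Z. Lin, S. Yan, J. Sun, Y. Yu, and Y. Ma, "Robust recovery of subspace structures by low-rank representation," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2013.

[5] J. P. Costeira and T. Kanade, "A multibody factorization method for independently moving objects," *Int. J. Comput. Vis.*, 1998.

[6] R. Heckel, M. Tschannen, and H. Bölcskei, "Dimensionality-reduced subspace clustering," arXiv:1507.07105.

[7] Y. Wang, Y.-X. Wang, and A. Singh, "A theoretical analysis of noisy sparse subspace clustering on dimensionality-reduced data," arXiv:1610.07650.

[8] D. LeJeune, P. Patil, H. Javadi, R. G. Baraniuk, and R. J. Tibshirani, "Asymptotics of the sketched pseudoinverse," arXiv:2211.03751.

[9] C. Cheng and A. Montanari, "Dimension free ridge regression," arXiv:2210.08571.

[10] T. Misiakiewicz and B. Saeed, "A non-asymptotic theory of kernel ridge regression: Deterministic equivalents, test error, and GCV estimator," arXiv:2403.08938.

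[11] M. Bayati and A. Montanari, "The LASSO risk for Gaussian matrices," *IEEE Trans. Inf. Theory*, 2012.

[12] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, 1985.

[13] C. Thrampoulidis, S. Oymak, and B. Hassibi, "Regularized linear regression: A precise analysis of the estimation error," *Proc. COLT*, 2015.

[14] L. Miolane and A. Montanari, "The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning," *Ann. Statist.*, 2021.

[15] M. Celentano and A. Montanari, "CAD: Debiasing the Lasso with inaccurate covariate model," arXiv:2107.14172.

[16] T. Koriyama, P. Patil, J.-H. Du, K. Tan, and P. C. Bellec, "Precise asymptotics of bagging regularized M-estimators," arXiv:2409.15252.

[17] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Commun. Math. Phys.*, 2014.

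[18] G. Li and Y. Wei, "A non-asymptotic framework for approximate message passing in spiked models," arXiv:2208.03313.

[19] M. Celentano, "Sudakov–Fernique post-AMP, and a new proof of the local convexity of the TAP free energy," *Ann. Probab.*, 2024.

[20] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math. 1206, Springer, 1986.

[21] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.
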